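# OPEN QUEUEING NETWORKS WITH ALTERNATE ROUTING: HOW HEAVY MUST TRAFFIC BE FOR RESOURCES TO POOL?

Claude

*Autonomous unpublished manuscript*

Harrison's canonical representation assigns a workload dimension $d$ to a critically loaded network of $r$ servers, and a small value of $d$ is read as resource pooling. This paper determines what $d$ can guarantee at a given load $1-\varepsilon$. We consider Markovian networks with alternate routing that satisfy Harrison's heavy traffic assumption, with boundedly many routes per input stream, bounded route lengths, comparable mean service times and nominal route flows bounded away from zero. When the mean service times are bounded integers, the worst-case optimal mean population is of exact order $\varepsilon^{-1}(d+r/\log(1/\varepsilon))$. Thus complete resource pooling may not take full effect until $\varepsilon$ is exponentially small in $r$. The examples that show this have identical servers, routes of at most two steps and equal pooling weights. The upper bound rests on an effective workload dimension that depends on the load. When the servers admit comparable dual prices, dynamic control improves on static routing by an unbounded factor if and only if that effective dimension is $o(r)$.

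## Contents

1. Introduction
2. The static planning problem and the route difference matrix
3. A policy that cancels noise
4. Two lower bounds on congestion
5. Networks in which pooling is slow
6. Further examples

**1. Introduction.** The Brownian model of a heavily loaded network can be reduced to an equivalent workload formulation, whose dimension $d$ is often small [7]. Harrison [6], extending the work of Laws [12] and Kelly and Laws [10], showed how to read that formulation from the dual of a static planning problem. Each component of workload corresponds to a binding generalized cut constraint, and the associated dual prices describe a pool of servers. When $d=1$, the $r$ servers act as one resource in the heavy traffic limit. This paper asks how far that conclusion extends to loads short of the limit.

The question can be made precise for the networks studied by Laws, which are also the subject of Section 7 of [6]. Jobs arrive in Poisson streams, each stream has a few alternative routes, and service times are exponential. Let $J(\varepsilon)$ be the least long-run average number of jobs that any routing and sequencing policy achieves at load $1-\varepsilon$. Random routing in the nominal proportions, with processor sharing at each server, gives a product-form network [9] with mean population

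$$r(1-\varepsilon)/\varepsilon. \tag{1.1}$$

One may therefore think of $\varepsilon J(\varepsilon)$ as the number of separate bottlenecks that remain under optimal control. The workload formulation suggests that this number is at most of order $d$.

*How small must $\varepsilon$ be for that suggestion to be correct?* We consider networks whose local data are bounded by a constant $\kappa\ge4$, in the sense of Assumption 2 below, and whose mean service times are integers. The main result, Proposition 7, shows that over all such networks with $r$ servers and workload dimension $d$,

$$c\left(d+\frac{r}{\log(1/\varepsilon)}\right)\le \sup\ \varepsilon J(\varepsilon)\le C\left(d+\frac{r}{\log(1/\varepsilon)}\right). \tag{1.2}$$

Here $1\le d\le r$ and $0<\varepsilon\le\frac12$ are arbitrary, and the positive constants $c$ and $C$ depend only on $\kappa$.

The lower bound is attained by feedforward networks with unit service rates, at most two routes per stream and at most two steps per route. In the case $d=1$, their canonical workload is just the number of unfinished operations divided by $r$. As $\varepsilon\downarrow0$, optimal control improves on (1.1) by a factor of order $r$. Yet at $\varepsilon=r^{-K}$, for any fixed $K$, the improvement can be as small as $O(\log r)$. The cause is a large number of cut constraints that fail to bind by an exponentially small margin. The canonical representation discards all of them.

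*What takes the place of $d$ at a given load?* Let $D$ be the matrix whose rows are the differences between the work requirements of alternative routes, so that $d=\dim\ker D$. We define the *effective workload dimension* at scale $\sigma>0$ as

$$d_\sigma=\operatorname{tr}\big[\sigma^2(\sigma^2I+D^\top D)^{-1}\big]. \tag{1.3}$$

It decreases to $d$ as $\sigma\downarrow0$. Suppose that the local data are bounded and that the servers admit comparable dual prices, as they do when alternative routes require equal total work. Proposition 6 then gives

$$c\,(d_\varepsilon/r)^2\le \varepsilon J(\varepsilon)/r\le C\,(d_\varepsilon/r)^{1/4} \tag{1.4}$$

for each individual network, with no integrality assumption. Thus a sequence of such networks improves on (1.1) by a factor tending to infinity if and only if $d_\varepsilon/r\to0$, however size and load vary together.

Most work that followed [6] holds the network fixed. Bramson and Williams [1] gave a formula for $d$, and Budhiraja and Ghosh [2] proved convergence of optimal costs to the Brownian value for a broad class of networks. Meyn [15] and Hurtado-Lange, Varma and Maguluri [8] obtained errors of order $\log(1/\varepsilon)$, with constants that depend on the network. The closest earlier result is that of Varma and Maguluri [21] on parallel-server systems, where routes have one step. They show that the heavy traffic queue length under MaxWeight is of the order of the dimension of state space collapse. They also study the margin by which the remaining cut constraints fail to bind, following Shi, Wei and Zhong [19]. For switched networks, Shah, Walton and Zhong [18] gave bounds at every load in terms of the total number of capacity constraints. To our knowledge, no bounds like (1.2) or (1.4) were known for multistep alternate routing. We show in Section 6 that the exponential delay in pooling cannot occur in our model with one-step routes and unit means.

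Several tools are borrowed. The determinant argument in Section 2 is due to Lück [13]; Grabowski [4] showed that it is nearly sharp in its original setting of group rings. The policy in Section 3 is a discrete-review policy in the spirit of [5], and its analysis uses Kingman's bound [11]. The Gaussian estimate behind it adapts a method from discrepancy theory (see Rothvoss [17]). The lower bounds in Section 4 are drift arguments (compare [3]), and the first of them is a version of the cut bounds of Laws [12].

Three matters are not addressed. The upper bounds do not cover activities with several inputs or simultaneous resources, which [6] allows. We do not seek the best constants in (1.2). Finally, the exponents in (1.4) are not claimed to be optimal.

**2. The static planning problem and the route difference matrix.** There are servers $k=1,\dots,r$ and finitely many input streams $s$. Stream $s$ is Poisson with rate $(1-\varepsilon)\lambda_s$, where $0<\varepsilon\le\frac12$. We write $j\in s$ if $j$ is one of its routes. Route $j$ consists of steps $\alpha=(j,h)$, $1\le h\le\ell_j$. Step $\alpha$ is performed by server $k(\alpha)$ and takes an exponential time with mean $\tau_\alpha$. Let $e_k$ be the $k$th unit vector in $\mathbb R^r$, let $e$ be the vector of ones, and define

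$$a_j=\sum_{h=1}^{\ell_j}\tau_{jh}\,e_{k(j,h)}.$$

As in Section 7 of [6], each stream has one entry buffer, and there is one further buffer before each step with $h\ge2$. Let $Q(t)$ be the vector of buffer contents and $|Q(t)|$ their sum, with $Q(0)=0$. A *policy* chooses completion rates $y_\alpha(t)\ge0$ subject to

$$\sum_{\alpha:\,k(\alpha)=k}\tau_\alpha y_\alpha(t)\le1\qquad\text{for each }k, \tag{2.1}$$

with $y_\alpha=0$ when the buffer feeding $\alpha$ is empty. It must be nonanticipating, and it may be randomized. Its *cost* is $\limsup_{t\to\infty}t^{-1}E\int_0^t|Q(t')|\,dt'$, and $J(\varepsilon)$ is the infimum of these costs.

This convention commits a job to a route only when its first step is completed. Our lower bounds allow that freedom, whereas the policy of Section 3 commits each job on arrival. All results therefore hold for immediate routing as well.

In terms of route flows $x_j$, the static planning problem is

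$$\text{minimize }\rho\quad\text{subject to}\quad \sum_{j\in s}x_j=\lambda_s\ \text{ for all }s,\qquad \sum_jx_ja_j\le\rho e,\qquad x\ge0. \tag{2.2}$$

Our first assumption is the heavy traffic condition of [6]. The second bounds the local data, but places no limit on the size or shape of the network.

ASSUMPTION 1. Problem (2.2) has exactly one optimal solution $(\rho^*,x^*)$, and it satisfies $\rho^*=1$ and $\sum_jx_j^*a_j=e$.

ASSUMPTION 2. For a given integer $\kappa\ge4$, each stream has at most $\kappa$ routes, each route has at most $\kappa$ steps, $1/\kappa\le\tau_\alpha\le\kappa$ for all steps, and $x_j^*\ge1/\kappa$ for all routes.

Both are in force unless we say otherwise. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. Unmarked norms are Euclidean. The assumptions imply that $x_j^*\le\kappa$, that $\lambda_s\le\kappa^2$, and that each server performs at most $\kappa^2$ steps.

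Choose a reference route $j(s)$ in each stream, and put $D_j=a_j-a_{j(s)}$ for $j\in s$. The *route difference matrix* $D$ has one row $D_j$ for each nonreference route. Its absolute row and column sums are bounded, so $\|D\|\le C$. A vector $u$ indexed by the rows of $D$ will be extended to the reference routes so that it sums to zero over each stream. Then

$$D^\top u=\sum_ju_ja_j, \tag{2.3}$$

which is the change in server loads caused by the rerouting $u$.

PROPOSITION 1. *The rows of $D$ are linearly independent, and the workload dimension of* [6] *is $d=\dim\ker D$. Conversely, Assumption 1 holds for any network in which the rows of $D$ are independent, $\ker D$ contains a strictly positive vector, and some $x^*>0$ satisfies $\sum_{j\in s}x_j^*=\lambda_s$ for all $s$ and $\sum_jx_j^*a_j=e$.*

PROOF. If $D^\top u=0$, then $x^*+tu$ is optimal for small $t$, so $u=0$ by uniqueness.

In [6], $d$ is the dimension of the span of the buffer prices $\mu$ in the optimal dual solutions $(\mu,\pi)$. Every activity is basic here. By complementary slackness, the optimal server prices are therefore the vectors $\pi\ge0$ with $\pi\cdot e=1$ and $D\pi=0$, and $\mu_i$ is the sum of $\tau_\alpha\pi_{k(\alpha)}$ over the steps that remain for a job in buffer $i$. The map $\pi\mapsto\mu$ is linear and injective. Every server is saturated in the unique primal optimum, so strict complementarity provides an optimal $\pi>0$. Hence the optimal $\pi$ span $\ker D$.

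For the converse, take $\pi>0$ in $\ker D$. Any feasible $(\rho,x)$ satisfies

$$\rho\,\pi\cdot e\ge\sum_jx_j\,\pi\cdot a_j=\sum_jx_j^*\,\pi\cdot a_j=\pi\cdot e .$$

Thus $\rho\ge1$. Equality forces $\sum_jx_ja_j=e$, and then $x=x^*$ by (2.3) and independence. $\square$

Thus $r-d$ is the number of routes minus the number of streams, in agreement with [1]. Let $\sigma_1,\dots,\sigma_{r-d}$ be the nonzero singular values of $D$. Then (1.3) reads

$$d_\sigma=d+\sum_l\frac{\sigma^2}{\sigma^2+\sigma_l^2}.$$

This is nondecreasing in $\sigma$, and since $\|D\|\le C$,

$$d_{t\sigma}\le t^2d_\sigma\quad(t\ge1),\qquad cr\sigma^2\le d_\sigma\le r\quad(0<\sigma\le1). \tag{2.4}$$

The following is Lück's argument [13] in the form that we need.

PROPOSITION 2. *If all mean service times are integers, then*

$$\int_0^1\frac{d_\sigma-d}{\sigma}\,\mathrm d\sigma\le Cr .$$

PROOF. The integral equals

$$\frac12\sum_l\log(1+\sigma_l^{-2})=\frac12\log\frac{\det(I+DD^\top)}{\det(DD^\top)} .$$

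The numerator is at most $(1+\|D\|^2)^r$, and the denominator is a positive integer. $\square$

**3. A policy that cancels noise.** In the Brownian model, a rerouting of any size can be carried out instantly. In the original network, a period of length $T$ allows only reroutings with $\|u\|_\infty$ of order $T$, while the noise at each server is of order $\sqrt T$. The next result bounds the part of that noise which cannot be removed.

We use two standard facts. Šidák's inequality [20] states that a centered Gaussian vector $w$ satisfies $P(|w_j|\le t\text{ for all }j)\ge\prod_jP(|w_j|\le t)$. Maurey's inequality [14] states that a standard Gaussian vector $G$ satisfies $E\exp(\operatorname{dist}(G,A)^2/4)\le1/P(G\in A)$ for every closed set $A$. By Jensen's inequality it follows that

$$E\operatorname{dist}(G,A)^2\le-4\log P(G\in A). \tag{3.1}$$

PROPOSITION 3. *Let $G$ be standard Gaussian in $\mathbb R^r$. For every $\sigma>0$,*

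$$E\min_{\|u\|_\infty\le1/\sigma}\|G-D^\top u\|^2\le18\,d_\sigma,$$

*where $u$ ranges over $\mathbb R^{r-d}$.*

PROOF. Put $\Theta=(\sigma^2I+DD^\top)^{-1}$. Since $I-D^\top\Theta D=\sigma^2(\sigma^2I+D^\top D)^{-1}$, we may write $G=D^\top w+G'$. Here $w$ and $G'$ are independent centered Gaussian vectors, $w$ has covariance $\Theta$, and $E\|G'\|^2=d_\sigma$.

The numbers $v_j=\sigma^2\Theta_{jj}$ are at most 1, and their sum is $d_\sigma-d$. The probability that $|w_j|>1/\sigma$ is at most $v_j$ by Chebyshev's inequality, and it is less than $\frac12$ because $v_j\le1$. Since $1-t\ge\exp(-2t)$ on $[0,\frac12]$, Šidák's inequality gives

$$P(\|w\|_\infty\le1/\sigma)\ge\exp(-2d_\sigma).$$

Apply (3.1) to $\Theta^{-1/2}w$, and note that $\|D^\top z\|\le\|\Theta^{-1/2}z\|$ for all $z$. This yields

$$E\min_{\|u\|_\infty\le1/\sigma}\|D^\top(w-u)\|^2\le8d_\sigma .$$

The result follows from $\|z+z'\|^2\le2\|z\|^2+2\|z'\|^2$. $\square$

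To pass from Gaussian to Poisson noise we use a theorem of Rio [16]: a centered sum of $n$ i.i.d. variables with finite fourth moment can be coupled with a centered normal variable of the same variance so that the mean square difference is bounded uniformly in $n$. A Poisson variable is a sum of independent Poisson variables of mean 1 and one of mean less than 1. Hence every centered Poisson variable $\zeta$ can be coupled with a centered normal variable $g$ of the same variance so that

$$E(\zeta-g)^2\le C. \tag{3.2}$$

The quantile coupling is optimal, so $g$ can be generated from $\zeta$ and an independent uniform variable.

PROPOSITION 4. *For every $\sigma$ with $\varepsilon\le\sigma\le1$,*

$$J(\varepsilon)\le C\left(\frac{d_\sigma}{\varepsilon}+\frac r\sigma\log\frac{2\sigma}{\varepsilon}\right). \tag{3.3}$$

PROOF. We describe a policy, estimate the noise that it leaves uncorrected, and then bound the queues.

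*The policy.* Add to each route an artificial step $(j,0)$, which represents the assignment of an arrival to route $j$. Call a vector $y\ge0$, indexed by real and artificial steps, *feasible* if it satisfies (2.1) and $\sum_{j\in s}y_{j0}=(1-\varepsilon)\lambda_s$ for all $s$. Its components are then at most $\kappa^2$.

To operate at a feasible $y$, assign arrivals to routes at random in proportion to $y_{j0}$. Run each real step $\alpha$ at rate $y_\alpha$ whenever a job assigned to its route is waiting for it. When none is waiting, run a dummy Poisson clock at that rate instead. Let $N_\alpha(t)$ count all events of step $\alpha$, dummy events included. While $y$ is held fixed, the $N_\alpha$ are independent Poisson processes.

The base rates

$$\bar y_{jh}=x_j^*\,(1-\varepsilon+\varepsilon h/\kappa),\qquad 0\le h\le\ell_j,$$

are feasible and at least $1/(2\kappa)$. Divide time into periods $[nT,(n+1)T)$, $n\ge0$, where $T=\sigma^{-2}$. In period $n$ we operate at $y^n=\bar y+\delta^{n-1}/T$. Quantities with a negative period index are zero, and the correction $\delta^n$ is computed at the end of period $n$ as follows. We suppress $n$ for the moment and condition on the history at the start of the period.

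Let $\zeta_\alpha$ be the increment of $N_\alpha$ over the period, minus its mean $Ty_\alpha$. Generate $g_\alpha$ as in (3.2), independently for different steps. Put $\hat g_\alpha=g_\alpha1\{|g_\alpha|\le bT\}$, where $b\in(0,1]$ will be fixed shortly. Define a linear map $L$ into $\mathbb R^r$ by

$$(Lg)_k=\sum_{(j,h):\,h\ge1,\ k(j,h)=k}\tau_{jh}(g_{j0}-g_{jh}).$$

Its absolute row and column sums are bounded. Let $u\in\mathbb R^{r-d}$ minimize $\|L\hat g+D^\top u\|$ subject to $\|u\|_\infty\le bT$, and put $\xi=L\hat g+D^\top u$. Extend $u$ to the reference routes, and set

$$\delta_{j0}=u_j,\qquad \delta_{jh}=u_j+\hat g_{j0}-\hat g_{jh}-x_j^*\xi_{k(j,h)}\quad(h\ge1). \tag{3.4}$$

The $\delta_{j0}$ sum to zero over each stream. By (2.3) and Assumption 1,

$$\sum_{\alpha:\,k(\alpha)=k}\tau_\alpha\delta_\alpha=(D^\top u)_k+(L\hat g)_k-\xi_k=0 .$$

Also $|\delta_\alpha|\le C_0bT$, where $C_0\ge1$ depends only on $\kappa$. With $b=1/(2\kappa C_0)$, the rates for the next period are therefore feasible.

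*The uncorrected noise.* We have $E(g_\alpha-\hat g_\alpha)^2\le Eg_\alpha^4/(bT)^2\le C$. So $\zeta_\alpha-\hat g_\alpha$ has mean zero and bounded variance. The vector $\xi$ is the difference between $L\hat g$ and its nearest point in the symmetric convex set $\mathcal Z=\{D^\top u:\|u\|_\infty\le bT\}$. It is an odd function of $\hat g$, and hence $E\xi=0$.

The Gaussian vector $Lg$ has covariance at most $C_1TI$ for a constant $C_1\ge1$. Since $\operatorname{dist}(\cdot,\mathcal Z)^2$ is convex, its expectation can only increase if we add independent Gaussian noise to raise the covariance to $C_1TI$. Proposition 3, applied at scale $\sigma\sqrt{C_1}/b$, and (2.4) now give

$$E\|\xi\|^2\le2E\operatorname{dist}(Lg,\mathcal Z)^2+Cr\le CTd_\sigma .$$

Restoring the period index, we obtain from (3.4)

$$\zeta_{jh}^n+\delta_{jh}^n=(u_j^n+\hat g_{j0}^n)+(\zeta_{jh}^n-\hat g_{jh}^n)-x_j^*\xi_{k(j,h)}^n,$$

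with the last term absent when $h=0$. The first bracket is the same for all steps of route $j$. For a real step $\alpha=(j,h)$, let $\alpha^-=(j,h-1)$ and

$$Y_\alpha^n=(\zeta_{\alpha^-}^n+\delta_{\alpha^-}^n)-(\zeta_\alpha^n+\delta_\alpha^n).$$

The common bracket cancels. So $(Y_\alpha^n)_{n\ge0}$ is a martingale difference sequence, and since $r\le CTd_\sigma$ by (2.4),

$$\sum_\alpha E(Y_\alpha^n)^2\le CTd_\sigma. \tag{3.5}$$

*The queues.* Fix a real step $\alpha$, let $Z_\alpha(t)$ be the number of jobs waiting for it, and put $X=N_{\alpha^-}-N_\alpha$. An event of $\alpha^-$ adds at most one job, and an event of $\alpha$ removes one if any is present. Induction over events gives

$$Z_\alpha(t)\le\sup_{t'\le t}\,[X(t)-X(t')].$$

Let $\Xi^n$ be the largest absolute displacement of the martingale part of $X$ during period $n$, measured from its value at time $nT$. For $t=(n+\theta)T$ with $0\le\theta<1$, we can write

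$$X(t)=-\frac{\varepsilon x_j^*}{\kappa}\,t+S(t)+\Delta(t),\qquad S(t)=\sum_{l\le n-2}Y_\alpha^l+\theta Y_\alpha^{n-1},$$

where $|\Delta(t)|\le\Xi^{n-1}+\Xi^n$. Put $\eta=\varepsilon T/(2\kappa^2)$. The linear term decreases by at least $2\eta$ per period, so $Z_\alpha\le\Lambda_\alpha+2\Psi_\alpha$, where

$$\Lambda_\alpha(t)=\sup_{t'\le t}\Big[S(t)-S(t')-\eta\frac{t-t'}T\Big],\qquad \Psi_\alpha(t)=\sup_{t'\le t}\Big[|\Delta(t')|-\eta\frac{t-t'}T\Big].$$

The values $\Lambda^n=\Lambda_\alpha(nT)$ satisfy $\Lambda^{n+1}=(\Lambda^n+Y_\alpha^{n-1}-\eta)^+$, and $\Lambda_\alpha\le\max(\Lambda^n,\Lambda^{n+1})$ throughout period $n$. Since $\Lambda^n$ is determined by the start of period $n-1$,

$$E(\Lambda^{n+1})^2\le E(\Lambda^n)^2-2\eta E\Lambda^n+E(Y_\alpha^{n-1})^2+\eta^2 .$$

Sum over $n$ and $\alpha$ and use (3.5). The upper limit of the time average of $\sum_\alpha E\Lambda_\alpha$ is then at most

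$$C(Td_\sigma/\eta+r\eta)\le C(d_\sigma/\varepsilon+r/\sigma). \tag{3.6}$$

It remains to bound $\Psi_\alpha$. The rates are bounded, $\sigma\le1$ and $\sigma^2T=1$. The Poisson moment generating function and Doob's $L^2$ inequality therefore give $E\exp(\sigma\Xi^n)\le C$. By the Cauchy–Schwarz inequality, $E\exp(\sigma(\Xi^{n-1}+\Xi^n)/2)\le C$ as well. Bounding a maximum over periods by a sum, we find

$$E\exp(\sigma\Psi_\alpha(t)/2)\le C\sum_{l\ge0}\exp\big(-\sigma\eta(l-1)^+/2\big)\le C\sigma/\varepsilon .$$

Hence $E\Psi_\alpha(t)\le C\sigma^{-1}\log(2\sigma/\varepsilon)$ for all $t$. Summing over the at most $\kappa^2r$ real steps and adding (3.6) proves (3.3). $\square$

**4. Two lower bounds on congestion.** Fix any policy with finite cost $\Gamma$. There are times $t_n\to\infty$ along which $E|Q(t_n)|$ is bounded. For a process $Z$, write

$$\langle Z\rangle=\lim_n t_n^{-1}E\int_0^{t_n}Z(t)\,dt,$$

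passing to a subsequence so that the finitely many limits we use exist. Then $\langle|Q|\rangle\le\Gamma$.

The *drift* of a function of $Q$ is the sum, over possible transitions, of the current rate times the change in the function. The rates are bounded, so Dynkin's formula shows that

$$\langle\text{drift of }V\rangle=0\qquad\text{for every Lipschitz function }V. \tag{4.1}$$

As a first application take $V=|Q|$. Jobs depart at rate at most $\kappa^2|Q|$. They arrive at rate at least $r/(2\kappa^2)$, because $\sum_jx_j^*\|a_j\|_1=r$ and $\|a_j\|_1\le\kappa^2$. Hence

$$J(\varepsilon)\ge r/(2\kappa^4). \tag{4.2}$$

The next bound applies to a cut constraint that is nearly binding. Given prices $p\in\mathbb R_+^r$, charge $\tau_\alpha p_{k(\alpha)}$ for step $\alpha$. Let $\mu_i$ be the least total charge for completing a job now in buffer $i$. In particular, the entry buffer of stream $s$ has $\mu_s=\min_{j\in s}p\cdot a_j$. Define the *slack* of $p$ as

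$$\operatorname{sl}(p)=p\cdot e-\sum_s\lambda_s\mu_s=\sum_s\sum_{j\in s}x_j^*(p\cdot a_j-\mu_s).$$

PROPOSITION 5. *Suppose that $\mu_i\le1$ for all $i$, and that $\gamma,\nu>0$ satisfy*

$$\varepsilon\,p\cdot e+\operatorname{sl}(p)\le\gamma\qquad\text{and}\qquad6\gamma\le\nu\le\tfrac12\sum_s\lambda_s\mu_s^2 .$$

*Then $\langle\mu\cdot Q\rangle\ge\nu/(12\gamma)$. Assumption 2 is not needed for this conclusion.*

PROOF. Put $U=\mu\cdot Q$. A completion of step $\alpha$ lowers $U$ by at most $\tau_\alpha p_{k(\alpha)}$. By (2.1), the drift of $U$ is at least $(1-\varepsilon)\sum_s\lambda_s\mu_s-p\cdot e\ge-\gamma$.

Let $\theta=6\gamma/\nu\le1$ and $V(z)=\exp(-\theta z)+\theta z$. This function is convex, with $0\le V'\le\theta$ on $[0,\infty)$. At an arrival from stream $s$, the change in $V(U)$ exceeds its linear approximation by at least $\exp(-\theta U)\theta^2\mu_s^2/3$. At other transitions the excess is nonnegative. The drift of $V(U)$ is therefore at least

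$$-\theta\gamma+\tfrac13\nu\theta^2(1-\theta U).$$

Now (4.1) gives $1-\theta\langle U\rangle\le\frac12$, as required. $\square$

Our second bound uses a whole subspace of prices at once. Say that a network has *comparable prices* if $\ker D$ contains a vector $\pi$ with $1\le\pi_k\le\kappa$ for all $k$. If the routes of each stream require equal total mean work, one can take $\pi=e$.

PROPOSITION 6. *Put $\phi=d_\varepsilon/r$. Then $\varepsilon J(\varepsilon)/r\le C\phi^{1/4}$. If the network has comparable prices, then also $\varepsilon J(\varepsilon)/r\ge c\phi^2$.*

PROOF. If $\sigma=\varepsilon\phi^{-1/3}$ is at most 1, then (3.3) and (2.4) give

$$\varepsilon J(\varepsilon)/r\le C\phi^{1/3}\log(2/\phi)\le C\phi^{1/4}.$$

Otherwise $\varepsilon^3>\phi\ge c\varepsilon^2$, so $\phi$ is bounded away from zero, and (3.3) with $\sigma=\varepsilon$ suffices.

For the lower bound, fix $\sigma\in[\varepsilon,1]$. Let $\mathcal S$ be the span of the eigenvectors of $D^\top D$ with eigenvalue at most $\sigma^2$, and let $m(\sigma)=\dim\mathcal S$. We shall prove that

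$$m(\sigma)\le C\sqrt{\sigma r\Gamma}. \tag{4.3}$$

Let $W\in\mathbb R_+^r$ record the mean remaining work for each server, counting jobs in entry buffers as if they will use their reference routes. This is a linear function of $Q$, and $\|W\|_1\le\kappa^2|Q|$. A completion of $\alpha=(j,h)$ changes $W$ by

$$v_\alpha=-\tau_\alpha e_{k(\alpha)}+1\{h=1\}D_j .$$

Let $\iota_k$ be the unused capacity of server $k$ in (2.1). Since $\sum_s\lambda_sa_{j(s)}=e-\sum_jx_j^*D_j$, the drift of $W$ is

$$\iota-\varepsilon e+D^\top u,\qquad\text{where } u_j=y_{j1}-(1-\varepsilon)x_j^*\in[-\kappa,\kappa] \tag{4.4}$$

for each nonreference route $j$. Applying (4.1) to $\pi\cdot W$ gives

$$\langle\|\iota\|_1\rangle\le\kappa\varepsilon r. \tag{4.5}$$

Choose a constant $\beta_0\ge1$, depending only on $\kappa$, with $\beta_0\ge2\|v_\alpha\|$ for all $\alpha$. For $\beta\ge\beta_0$ define the Lipschitz function

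$$V(w)=\max\big\{p\cdot w-\tfrac\beta2\|p\|^2:\ p\in\mathcal S,\ \|p\|_\infty\le1\big\}.$$

Let $p$ be the maximizer at $w=W$. Since $V\ge0$, we have $\frac\beta2\|p\|^2\le\|W\|_1$. So at most $8\|W\|_1/\beta$ coordinates satisfy $|p_k|>\frac12$. Let $P$ be the orthogonal projection onto the vectors of $\mathcal S$ that vanish in those coordinates. Then

$$\operatorname{tr}P\ge m(\sigma)-8\kappa^2|Q|/\beta. \tag{4.6}$$

For a step $\alpha$, put $q=Pv_\alpha/\beta$. Then $\|q\|_\infty\le\frac12$, so both $p+q$ and $p-q$ are admissible in the definition of $V$. Optimality of $p$ forces $q\cdot(W-\beta p)=0$. Using $p+q$ as a candidate at $W+v_\alpha$, we obtain

$$V(W+v_\alpha)\ge V(W)+p\cdot v_\alpha+\frac{\|Pv_\alpha\|^2}{2\beta}. \tag{4.7}$$

For the jumps $v$ caused by arrivals we use only $V(W+v)\ge V(W)+p\cdot v$.

Since $\|Dp\|\le\sigma\sqrt r$ and $\|u\|\le\kappa\sqrt r$, formula (4.4) shows that the linear terms contribute at least $-\|\iota\|_1-\varepsilon r-\kappa\sigma r$ to the drift of $V(W)$. For the quadratic terms, the inequality $\|z+z'\|^2\ge\frac12\|z\|^2-\|z'\|^2$ gives

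$$\begin{aligned}\sum_\alpha y_\alpha\|Pv_\alpha\|^2&\ge\frac1{2\kappa}\sum_k(1-\iota_k)P_{kk}-\kappa\operatorname{tr}(PD^\top DP)\\&\ge\frac{\operatorname{tr}P-\|\iota\|_1}{2\kappa}-\kappa\sigma^2r .\end{aligned}$$

Combining these estimates with (4.1) and (4.5)–(4.7), and recalling that $\varepsilon\le\sigma\le1\le\beta$, we find

$$m(\sigma)\le8\kappa^2\Gamma/\beta+C\beta\sigma r .$$

Take $\beta=C_2\sqrt{\Gamma/(\sigma r)}$. By (4.2), a suitable constant $C_2$ ensures $\beta\ge\beta_0$, and (4.3) follows. For $\sigma>1$, (4.3) is immediate from (4.2) and $m(\sigma)\le r$. Finally,

$$d_\varepsilon\le m(\varepsilon)+\sum_{l\ge0}4^{-l}m(2^{l+1}\varepsilon)\le C\sqrt{\varepsilon r\Gamma}.$$

Taking the infimum over policies completes the proof. $\square$

**5. Networks in which pooling is slow.** We now construct networks with many nearly binding cuts. All mean service times are 1. A route is written as a list of servers, and a vertical bar separates the two routes of a stream.

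A *ladder of depth $n$* has private servers $v_1,\dots,v_H$, where $H=2n+1$, and ground servers $g_1,g_3,g_4,\dots,g_H$. This makes $4n+1\le5n$ servers in all. Its $H$ streams are

$$(v_1)\mid(g_1),\qquad(v_2)\mid(v_1),\qquad(v_h,g_h)\mid(v_{h-1},v_{h-2})\quad(3\le h\le H). \tag{5.1}$$

To build a network with $r$ servers and workload dimension $d$, set aside $d-1$ servers as *isolated*. Among the other $r'=r-d+1$, place any collection of disjoint ladders, and declare any servers left over to be ground servers too. Arrange all the ground servers in a line, and add a stream $(g)\mid(g')$ for each adjacent pair.

There are now $r-d$ streams with two routes. Give each of them $\lambda_s=\frac12$, with nominal flow $\frac14$ on each route. No server lies on more than three of these routes. Finally, give each server a *dedicated* stream, with a single one-step route, whose rate brings the nominal load of that server to 1. Each dedicated rate is at least $\frac14$.

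A vector in $\ker D$ is constant on the ground servers. By induction along (5.1), it has the same value on every private server. Conversely, every vector that is constant on these $r'$ servers lies in $\ker D$. The kernel thus has dimension $d$ and contains $e$, and the $r-d$ rows of $D$ are independent. By Proposition 1, Assumption 1 holds and the workload dimension is $d$. Assumption 2 holds with $\kappa=4$. When $d=1$, the pooling matrix of [6] is $\Pi=(1/r,\dots,1/r)$, whatever ladders are used.

The ladders matter for the following reason. To move one job away from $v_H$, one must add work to both $v_{H-1}$ and $v_{H-2}$. Moving that work away loads the servers below them, and the amounts grow like the Fibonacci numbers. In the end exponentially many jobs must be rerouted from $v_1$ to $g_1$. Total work is conserved, so the Brownian model regards this maneuver as free and instantaneous. The original network needs an exponentially long time for it.

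Call $f_1\ge f_2\ge\cdots\ge0$ a *profile* if $\sum_nf_n\le1$. We can now state the main result, which bounds congestion at all loads simultaneously.

PROPOSITION 7. (i) *Consider a network that satisfies Assumptions 1 and 2 and has integer mean service times. There is a profile $(f_n)$ such that, for every $n\ge1$,*

$$\varepsilon J(\varepsilon)\le C(d+rf_n)\qquad\text{whenever }0<\varepsilon\le2^{-n}.$$

(ii) *For every profile $(f_n)$ and all integers $1\le d\le r$, one of the networks constructed above has $r$ servers and workload dimension $d$ and satisfies, for every $n\ge1$,*

$$\varepsilon J(\varepsilon)\ge c(d+rf_n)\qquad\text{whenever }2^{-n}\le\varepsilon\le\tfrac12 .$$

*In particular,* (1.2) *holds.*

PROOF. For (i), apply (3.3) with $\sigma=\sqrt\varepsilon$. If $\varepsilon\le2^{-n}$, this gives $\varepsilon J(\varepsilon)\le C(d+r\tilde f_n)$, where

$$\tilde f_n=(d_{2^{-n/2}}-d)/r+2^{-n/4}.$$

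This sequence is nonincreasing. By monotonicity of $d_\sigma$,

$$\frac{\log2}2\,(d_{2^{-n/2}}-d)\le\int_{2^{-n/2}}^{2^{-(n-1)/2}}\frac{d_\sigma-d}\sigma\,\mathrm d\sigma .$$

So $\sum_n\tilde f_n\le C$ by Proposition 2, and dividing by this constant produces a profile.

For (ii), put $m_n=\lfloor r'f_n/5\rfloor$ and use $m_n-m_{n+1}$ ladders of depth $n$. They fit, because

$$\sum_n5n(m_n-m_{n+1})=5\sum_nm_n\le r'.$$

Exactly $m_n$ ladders have depth at least $n$. Fix $n$ and $\varepsilon\ge2^{-n}$. If $\varepsilon>1/192$, the claim follows from (4.2), since $d+rf_n\le2r$. So suppose $\varepsilon\le1/192$, and fix a policy with finite cost $\Gamma$.

Consider a ladder of depth at least $n$. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers. Put $p_{v_h}=F_h/F_H$ on its private servers, and $p=0$ on every other server. Then $F_H\ge2^n$, $p\cdot e=(F_{H+2}-1)/F_H\le3$, and all $\mu_i\le1$. In every two-route stream except $(v_1)\mid(g_1)$, both routes have the same charge. Hence

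$$\operatorname{sl}(p)=\frac1{4F_H}\le\varepsilon .$$

The dedicated stream of $v_H$ has $\mu_s=1$. So Proposition 5 applies with $\gamma=4\varepsilon$ and $\nu=\frac18$, and it gives $\langle\mu\cdot Q\rangle\ge1/(384\varepsilon)$.

Every buffer with $\mu_i>0$ belongs to a stream (5.1) of this ladder or to a dedicated stream of one of its private servers. Different ladders therefore involve disjoint sets of buffers. It follows that the jobs using the $r'$ nonisolated servers number at least $m_n/(384\varepsilon)$ on average.

Next put $p=\frac12$ on those $r'$ servers and $p=0$ elsewhere. Proposition 5, with $\gamma=\varepsilon r'/2$ and $\nu=r'/32$, shows that the same jobs number at least $1/(192\varepsilon)$ on average. For an isolated server $k$, the choice $p=e_k$, $\gamma=\varepsilon$, $\nu=\frac12$ gives at least $1/(24\varepsilon)$ further jobs. Altogether,

$$\varepsilon\Gamma\ge c\,(d-1+\max(1,m_n))\ge c\,(d+r'f_n).$$

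Since $d+rf_n\le2(d+r'f_n)$, this proves (ii).

Every profile satisfies $f_n\le1/n$, so (i) with $n=\lfloor\log_2(1/\varepsilon)\rfloor$ gives the upper bound in (1.2). For the lower bound, take $n=\lceil\log_2(1/\varepsilon)\rceil$ and apply (ii) to the profile whose first $n$ terms equal $1/n$. $\square$

To interpret this result, take $d=1$ and $1\le K\le r$. Every network covered by (i) behaves like $O(K)$ bottlenecks once $\varepsilon\le2^{-r/K}$. On the other hand, some network behaves like at least $cK$ bottlenecks for all $\varepsilon\in[2^{-r/K},\frac12]$, under every policy. Parts (i) and (ii) also show that the excess over order $d$ cannot stay of order $r/\log(1/\varepsilon)$ at all loads in one network. Its sum over dyadic values of $\varepsilon$ is $O(r)$, and any nonincreasing allocation of that total can be forced, up to constants.

**6. Further examples.** Two-step routes are essential in Section 5. Suppose that all routes have one step and unit mean. By Proposition 1, $D^\top D$ is then the Laplacian of a forest. A unit vector with zero sum on a tree of at most $r$ vertices has two coordinates that differ by at least $r^{-1/2}$. Applying the Cauchy–Schwarz inequality along the path between them shows that every nonzero eigenvalue is at least $r^{-2}$. For $\sigma=r^{-3/2}$ we thus have $d_\sigma\le d+1$, and Proposition 4 gives

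$$\varepsilon J(\varepsilon)\le Cd\qquad\text{whenever }\varepsilon\le r^{-3}.$$

Allowing a second step changes the required closeness to capacity from polynomial to exponential in $r$.

The integrality hypothesis in Proposition 7(i) cannot simply be dropped. Fix $0<\delta<\frac12$ and take $r/3$ groups, each with private servers $v,v'$ and a ground server $g$. Give each group the streams $(v)\mid(v')$ and $(v)\mid(v',g)$. The step at $v$ in the second stream has mean $1+\delta$, and all other means are 1. Add the ground line and the dedicated streams as in Section 5, keeping nominal flow $\frac14$ on each route of a two-route stream.

The kernel of $D$ is spanned by the vector equal to 1 on ground servers and $1/\delta$ on private servers. So both assumptions hold, with $\kappa=4$ and $d=1$. The prices $p=e_v+e_{v'}$ have slack $\delta/4$. Applying Proposition 5 to each group, and using (4.2) for large $\varepsilon$, gives $\varepsilon J(\varepsilon)\ge cr$ for all $\varepsilon\ge\delta$. Since $\delta$ is arbitrary, no threshold depending only on $r$, $d$ and $\kappa$ can guarantee pooling when the means are general real numbers. Proposition 4 still applies to these networks.

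Finally, the lower bound on nominal flows in Assumption 2 is also needed. Take a line of $r$ unit-rate servers with a stream $(g)\mid(g')$ for each adjacent pair, put nominal flow $\delta$ on each of these routes, and fill the remaining capacity with dedicated streams. Assumption 1 holds and $d=1$, but each price vector $e_k$ has slack at most $2\delta$. Proposition 5, with $\gamma=3\varepsilon$ and $\nu=\frac14$, gives $\varepsilon J(\varepsilon)\ge r/144$ for $\delta\le\varepsilon\le1/72$.

In these last two examples the obstacle to pooling is a small parameter that is visible in the data. The networks of Section 5 have no such parameter: every service rate is 1 and every $\lambda_s$ is a multiple of $\frac14$.
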